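# A short proof of a concentration inequality for empirical processes of linear time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Wu (2018) bounded the tail of the supremum of an empirical process of a heavy-tailed linear time series by one polynomial and two exponential terms. We give a short, self-contained proof of their theorem. It uses a single truncation, whose error is the same random variable for every function in the class. The resulting inequality is stronger: the centering term and the stretched exponential term disappear, and no second derivatives are needed. The same argument covers long-range dependence, discontinuous functions and empirical distribution functions.

**Keywords:** Fuk–Nagaev inequality, martingale differences, truncation, heavy tails, linear process

## 1. Introduction

Many error bounds in statistics and learning theory depend on controlling sample averages uniformly over a class of functions. Given random variables $(X_i)$ and a class $\mathcal A$ of measurable functions, let

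$$\Delta_n=\sup_{g\in\mathcal A}|S_n(g)-\mathbb ES_n(g)|,\qquad S_n(g)=\sum_{i=1}^n g(X_i).$$

For independent observations and bounded functions, $\Delta_n$ concentrates at a Gaussian rate (McDiarmid (1989)). This can fail for the linear process

$$X_i=\sum_{k\ge0}a_k\epsilon_{i-k},\tag{1}$$

where the $\epsilon_i$ are i.i.d. with mean zero and $\mu_q:=(\mathbb E|\epsilon_0|^q)^{1/q}<\infty$. If $a_k$ is of order $k^{-\beta}$, one innovation of size $z^\beta$ displaces about $z$ observations, which suggests a tail of order $n/z^{q\beta}$.

The main theorem of Chen and Wu (2018, Theorem 4) makes this precise. Suppose that $a_0=1$ and $|a_k|\le\gamma k^{-\beta}$, where $\beta>1$, $q>1$ and $q\beta\ge2$, and that $|g|,|g'|,|g''|\le1$ for all $g\in\mathcal A$. Then there are positive constants, depending only on their subscripts, such that for all $z>0$,

$$
\begin{aligned}
\mathbb P\big(\Delta_n\ge C_qa_*\mu_qc(n,q)+z\big)\le{}&C_{\beta,q,\gamma}\,\mu_q^q\frac n{z^{q\beta}}+3\exp\Big(-\frac{z^2}{C_{\beta,\gamma}\mu_{q'}^{q'}n}+H_{\mathcal A}\big(\tfrac z{4n}\big)\Big)\\
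&+2\exp\Big(-\frac{z^v}{8\mu_q^{v'}}+H_{\mathcal A}\big(\tfrac z{4n}\big)\Big).
\end{aligned}\tag{2}
$$

Here $H_{\mathcal A}$ is the metric entropy in the uniform norm, $q'=\min(q,2)$, $a_*=\sum_k|a_k|$, $v=(q'\beta-1)/(3q'\beta-1)$ and $v'=2q'/(3q'\beta-1)$. The factor $c(n,q)$ is $n^{1/q'}$ for $q\ne2$ and $(n\log n)^{1/2}$ for $q=2$.

The difficulty in (2) is to keep the entropy out of the polynomial term. For a single function, one can use the martingale versions of the inequality of Fuk and Nagaev (1971) due to Fuk (1973) and Rio (2017). A union bound over a net of $N$ functions, however, multiplies the polynomial term by $N$. The inequality of Mollenhauer and Fiedler (2025) for smooth Banach spaces, applied with a smooth norm equivalent to the maximum norm on $\mathbb R^N$, introduces factors of $\log N$ in both terms.

The proof of Chen and Wu is the only one of (2) that we know of. They approximate $S_n(g)-\mathbb ES_n(g)$ by a sum of independent variables, which requires the second derivatives. They treat that sum with a high-dimensional Fuk–Nagaev inequality, which rests, through Einmahl and Li (2008), on Talagrand's inequality. They then estimate its expected maximum in three ranges of $q$, and control the approximation error with the inequalities of Freedman and Burkholder.

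The goal of this paper is to prove (2) without any of these steps or tools. The martingale differences of $S_n(g)$ are bounded by independent variables $\xi_j$ that do not depend on $g$. Let $R$ be the total amount by which the $\xi_j$ exceed a suitable level. Then $S_n(g)-\mathbb ES_n(g)-R$ satisfies a Gaussian bound at the deviation of interest, and the union bound is applied only to this quantity. The polynomial term is the tail of $R$, so it is paid once.

Several ingredients come from earlier work, and all are proved again below. The net, the martingale decomposition, and our estimates (7) and (10) have counterparts in Chen and Wu (2018); see their (36), (32), (58) and Lemma 22. Domination of martingale differences by variables independent of the past goes back to Yurinskii (1974) and is used systematically by Dedecker and Fan (2015). Truncation according to an envelope is standard for independent summands; see Adamczak (2008) and, recently, Chang (2026). The proof of Lemma 6 adapts the argument of Rosenthal (1970) for nonnegative sums, and the exponential estimate in Lemma 7 is in the spirit of Catoni (2012). Our contribution is to combine these into a direct proof.

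Section 2 contains the results for function classes, and Section 3 treats empirical distribution functions. Proofs are in Section 4. The complete proof of (2) consists of Sections 4.1 and 4.2.

We write $x\wedge y=\min(x,y)$, $x_+=\max(x,0)$ and $|g|_\infty=\sup_x|g(x)|$. Constants implicit in $\lesssim$ do not depend on $n$ or $z$. If $\Delta_n$ is not measurable, $\mathbb P$ denotes outer probability.

## 2. Main results

Throughout, $n\ge2$ and $(X_i)$ is the process (1) with $0<\mu_q<\infty$. We set $a_k=0$ for $k<0$. Let $\mathcal N_{\mathcal A}(\delta)$ be the smallest size of a subset of $\mathcal A$ that approximates every member of $\mathcal A$ to within $\delta$ in $|\cdot|_\infty$, and let $H_{\mathcal A}=\log\mathcal N_{\mathcal A}$. We use the following assumptions.

- **(A)** Every $g\in\mathcal A$ satisfies $|g|_\infty\le1$ and $|g(x)-g(y)|\le|x-y|$.
- **(A′)** Every $g\in\mathcal A$ satisfies $|g|_\infty\le1$, and $\epsilon_0$ has an absolutely continuous density $f_\epsilon$ with $\int|f_\epsilon'|\le1$.
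- **(B)** $a_0=1$ and $|a_k|\le\gamma k^{-\beta}$ for all $k\ge1$.

Assumptions (A) and (A′) are weaker than their namesakes in Chen and Wu (2018), which also involve second derivatives.

### 2.1 Short-range dependent linear processes

**Theorem 1** *Assume (A) and (B), with $\beta>1$, $q>1$ and $q\beta\ge2$. Put*

$$K=4+\frac{\gamma\beta}{\beta-1},\qquad C_1=2^q(12q\beta K)^{q\beta},\qquad C_2=256K^2.$$

*Then for all $z>0$,*

$$\mathbb P(\Delta_n\ge z)\le C_1\mu_q^q\frac n{z^{q\beta}}+2\exp\Big(-\frac{z^2}{C_2\,\mu_{q'}^{q'}\,n}+H_{\mathcal A}\big(\tfrac z{4n}\big)\Big).\tag{3}$$

**Remark 2** Theorem 1 implies (2) in its whole range of parameters, with $C_{\beta,q,\gamma}=C_1$, $C_{\beta,\gamma}=C_2$ and any $C_q>0$. Indeed, the event in (2) is contained in the event in (3), and the right side of (2) is larger. As (2) requires, $C_2$ does not depend on $q$. The numerical constants are not optimized, and differ from those in Remark 25 of Chen and Wu (2018).

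### 2.2 Long-range dependent linear processes

When the coefficients are not summable, only the final moment computation changes.

**Theorem 3** *Assume (A) and (B), with $1/2<\beta<1$ and $q\ge2$. For $r\ge2$, put $B_r=2(1+\gamma/(1-\beta))^r+\gamma^r/(r\beta-1)$. Then for all $z>0$,*

$$\mathbb P(\Delta_n\ge z)\le(24q)^qB_q\,\mu_q^q\frac{n^{1+(1-\beta)q}}{z^q}+2\exp\Big(-\frac{z^2}{256B_2\,\mu_2^2\,n^{3-2\beta}}+H_{\mathcal A}\big(\tfrac z{4n}\big)\Big).\tag{4}$$

This implies Theorem 8 of Chen and Wu (2018), which has a centering term and an entropy factor in the polynomial term. The next result implies their Propositions 5 and 9.

**Proposition 4** *Theorems 1 and 3 hold with (A′) in place of (A), after multiplying the polynomial terms by $4^{q\beta}$ and $4^q$ respectively, and replacing $z^2$ by $z^2/16$ in the exponents.*

## 3. Empirical distribution functions

Let $F$ be the distribution function of $X_0$, and put

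$$W_n=\sup_{t\in\mathbb R}\Big|\sum_{i=1}^n\big[\mathbf 1_{X_i\le t}-F(t)\big]\Big|.$$

For this class a grid of quantiles takes the place of the net.

**Theorem 5** *Assume (B), with $\beta>1$, $q>1$ and $q\beta\ge2$. Suppose that $\epsilon_0$ has a density bounded by a constant $f_*\ge1$.*

*(i) For $0<z\le n$,*

$$\mathbb P(W_n\ge z)\le(4f_*)^{q\beta}C_1\mu_q^q\frac n{z^{q\beta}}+\frac{4n}z\exp\Big(-\frac{z^2}{16f_*^2C_2\,\mu_{q'}^{q'}\,n}\Big).$$

*(ii) Suppose also that $\mathbb P(|\epsilon_0|>x)=O(x^{-q}\log^{-r_0}x)$ as $x\to\infty$, where $r_0>1$. Then there is a constant $C_0$, independent of $n$ and $z$, such that*

$$\mathbb P(W_n\ge z)\lesssim\frac n{z^{q\beta}\log^{r_0}z}\qquad\text{for }C_0\sqrt{n\log n}\le z\le n.$$

Part (ii) gives inequality (8) of Chen and Wu (2018). Their Proposition 13 proves it for $q>2$ and a density with a bounded derivative, and their Theorem 14 shows that the order is sharp in that setting.

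## 4. Proofs

Let $\mathcal F_j=\sigma(\epsilon_j,\epsilon_{j-1},\dots)$ and $P_j\,\cdot=\mathbb E(\cdot\mid\mathcal F_j)-\mathbb E(\cdot\mid\mathcal F_{j-1})$.

### 4.1 Two useful lemmas

The first lemma shows that a nonnegative sum, measured from twice its mean, satisfies a moment bound with no variance term.

**Lemma 6** *Let $p>1$, let $Z_1,\dots,Z_m$ be independent nonnegative variables with finite $p$th moments, and let $R=\sum_jZ_j$. Then*

$$\mathbb E(R-2\mathbb ER)_+^p\le(2p)^{p-1}\sum_j\mathbb EZ_j^p.$$

**Proof** For $a,b\ge0$,

$$(a+b)^{p-1}\le2a^{p-1}+(2pb)^{p-1}.$$

This is clear if $a+b\le2pb$. Otherwise $a\ge(1-\frac1{2p})(a+b)$, and $(1-\frac1{2p})^{p-1}\ge(1-\frac1{2p})^p\ge\frac12$.

Put $\varphi(t)=(t-2\mathbb ER)_+^{p-1}$. The inequality above gives $\varphi(R)\le2\varphi(R-Z_j)+(2pZ_j)^{p-1}$. Since $Z_j$ is independent of $R-Z_j$, and $\varphi(R-Z_j)\le\varphi(R)$,

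$$\mathbb E[Z_j\varphi(R)]\le2\,\mathbb EZ_j\;\mathbb E\varphi(R)+(2p)^{p-1}\mathbb EZ_j^p.$$

Summing over $j$ yields $\mathbb E[(R-2\mathbb ER)\varphi(R)]\le(2p)^{p-1}\sum_j\mathbb EZ_j^p$, which is the claim. ∎

**Lemma 7** *Let $\mathcal G$ be a set with $N$ elements. For each $g\in\mathcal G$, let $(D_j(g))_{j\le n}$ be martingale differences with respect to $(\mathcal F_j)$. Suppose that $|D_j(g)|\le\xi_j$ for all $g$, where $\xi_j$ is a function of $\epsilon_j$ alone, and that $\sum_j\mathbb E\xi_j^2\le V$ with $0<V<\infty$. Put $M(g)=\sum_{j\le n}D_j(g)$. Then for all $x>0$ and $p>1$,*

$$\mathbb P\Big(\max_{g\in\mathcal G}|M(g)|\ge x\Big)\le\Big(\frac{6p}x\Big)^p\sum_j\mathbb E\xi_j^p+2Ne^{-x^2/(16V)}.\tag{5}$$

**Proof** We may assume that the right side is finite. It is continuous in $x$, and each series $M(g)$ converges in $\mathcal L^2$, so it suffices to treat sums over finitely many $j$. Define

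$$\lambda=\frac x{4V},\qquad Z_j=(\xi_j-1/\lambda)_+,\qquad R=\sum_jZ_j.$$

Then $\lambda(D_j(g)-Z_j)\le(\lambda D_j(g))\wedge1$. Since $e^{t\wedge1}\le1+t+t^2$ for every real $t$,

$$\mathbb E\big[e^{\lambda(D_j(g)-Z_j)}\mid\mathcal F_{j-1}\big]\le1+\lambda^2\mathbb E\xi_j^2\le e^{\lambda^2\mathbb E\xi_j^2}.$$

Successive conditioning gives $\mathbb Ee^{\lambda(M(g)-R)}\le e^{\lambda^2V}$, and the same holds with $-M(g)$ in place of $M(g)$. By Markov's inequality and a union bound,

$$\mathbb P\Big(\max_g|M(g)|-R\ge x/2\Big)\le2Ne^{\lambda^2V-\lambda x/2}=2Ne^{-x^2/(16V)}.$$

It remains to bound $\mathbb P(R\ge x/2)$. From $(\lambda\xi_j-2)^2\ge0$ we get $Z_j\le\lambda\xi_j^2/4$, so $\mathbb ER\le\lambda V/4=x/16$. The $Z_j$ are independent, and Lemma 6 gives

$$\mathbb P(R\ge x/2)\le\mathbb P(R-2\mathbb ER\ge3x/8)\le\Big(\frac{6p}x\Big)^p\sum_j\mathbb EZ_j^p.\tag{6}$$

Since $Z_j\le\xi_j$, adding the two bounds proves (5). ∎

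### 4.2 Proof of Theorem 1

We find an envelope $\xi_j$, apply Lemma 7 on a net, and compute two moments.

**Part (i): the envelope.** Put $D_j(g)=P_jS_n(g)$. By martingale convergence and Kolmogorov's zero–one law, $S_n(g)-\mathbb ES_n(g)=\sum_{j\le n}D_j(g)$.

Fix $j$. Let $\epsilon_j'$ be a copy of $\epsilon_j$ independent of all the innovations, and let $X_i'=X_i+a_{i-j}(\epsilon_j'-\epsilon_j)$. Then $P_jg(X_i)=\mathbb E[g(X_i)-g(X_i')\mid\mathcal F_j]$, so (A) gives

$$|P_jg(X_i)|\le2\wedge(|a_{i-j}|\eta_j),\qquad\text{where }\eta_j=|\epsilon_j|+\mathbb E|\epsilon_0|.\tag{7}$$

Hence, for every $g\in\mathcal A$,

$$|D_j(g)|\le\xi_j:=h_j(\eta_j),\qquad\text{where }h_j(y)=\sum_{i=1}^n2\wedge(|a_{i-j}|y).\tag{8}$$

Note that $\mathbb E\eta_0^r\le2^r\mu_r^r$ for $1\le r\le q$.

**Part (ii): the net.** We may assume that $N=\mathcal N_{\mathcal A}(z/(4n))$ is finite. Let $\mathcal G\subset\mathcal A$ be a net of that size. Replacing $g$ by its nearest point in $\mathcal G$ changes $S_n(g)-\mathbb ES_n(g)$ by at most $z/2$. Lemma 7 with $x=z/2$ therefore gives, for $p>1$ and finite $V\ge\sum_j\mathbb E\xi_j^2$,

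$$\mathbb P(\Delta_n\ge z)\le\Big(\frac{12p}z\Big)^p\sum_{j\le n}\mathbb E\xi_j^p+2\exp\Big(-\frac{z^2}{64V}+H_{\mathcal A}\big(\tfrac z{4n}\big)\Big).\tag{9}$$

**Part (iii): the moments.** Let $G(y)=\sum_{k\ge0}2\wedge(|a_k|y)$. We claim that

$$G(y)\le K\,(y\wedge y^{1/\beta}).\tag{10}$$

For integers $m\ge1$ we have $\sum_{k\ge m}k^{-\beta}\le\frac\beta{\beta-1}m^{1-\beta}$. The case $m=1$ gives $G(y)\le Ky$, which settles $y\le1$. For $y>1$, take $m=\lceil y^{1/\beta}\rceil\le2y^{1/\beta}$ to get

$$G(y)\le2m+\frac{\gamma\beta}{\beta-1}\,y\,m^{1-\beta}\le Ky^{1/\beta}.$$

By definition, $h_j\le G$ and $\sum_{j\le n}h_j=nG$. The $\eta_j$ are identically distributed, so for $r\ge1$,

$$\sum_{j\le n}\mathbb E\xi_j^r=\mathbb E\sum_{j\le n}h_j(\eta_0)^r\le n\,\mathbb EG(\eta_0)^r.$$

By (10), $G(y)^{q\beta}\le K^{q\beta}y^q$. Since $1/\beta\le q'/2\le1$, (10) also gives $G(y)^2\le K^2y^{q'}$. Thus

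$$\sum_{j\le n}\mathbb E\xi_j^{q\beta}\le2^qK^{q\beta}\mu_q^q\,n,\qquad\sum_{j\le n}\mathbb E\xi_j^2\le4K^2\mu_{q'}^{q'}\,n.\tag{11}$$

Substituting (11) into (9) with $p=q\beta$ proves (3), and hence (2). ∎

### 4.3 Proofs of Theorem 3 and Proposition 4

**Proof of Theorem 3** Parts (i) and (ii) above did not use $\beta>1$. By (8), $\xi_j\le A_j\eta_j$, where $A_j=\sum_{i=1}^n|a_{i-j}|$. For the $2n$ indices $-n<j\le n$,

$$A_j\le1+\gamma\sum_{k=1}^nk^{-\beta}\le\Big(1+\frac\gamma{1-\beta}\Big)n^{1-\beta}.$$

For $j\le-n$ we have $A_j\le\gamma n(1-j)^{-\beta}$. If $r\in\{2,q\}$, then $r\beta>1$ and $\sum_{k>n}k^{-r\beta}\le n^{1-r\beta}/(r\beta-1)$. Hence

$$\sum_{j\le n}\mathbb E\xi_j^r\le2^rB_r\,\mu_r^r\,n^{1+(1-\beta)r}.$$

Now (4) follows from (9) with $p=q$. ∎

**Proof of Proposition 4** Assumption (A) was used only to obtain (7). It is therefore enough to prove (7) with an extra factor $4$ and to use the envelope $4\xi_j$.

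The function $g_1(x)=\mathbb Eg(x+\epsilon_0)=\int g(y)f_\epsilon(y-x)\,dy$ is bounded by $1$. It is also $1$-Lipschitz, because $\int|f_\epsilon'|\le1$. For $i>j$, conditioning on $\mathcal F_{i-1}$ gives $P_jg(X_i)=P_jg_1(X_i-\epsilon_i)$, and the coupling argument yields (7) unchanged. For $i<j$ the projection vanishes.

For $i=j$, note that whenever $f_\epsilon\le b$,

$$\eta_j\ge\mathbb E|\epsilon_0|\ge\int_0^{1/(2b)}(1-2bt)\,dt=\frac1{4b}.\tag{12}$$

Under (A′) we may take $b=1/2$, since $2f_\epsilon(x)\le\int|f_\epsilon'|$. Hence $|P_jg(X_j)|\le2\le4(2\wedge\eta_j)$. ∎

### 4.4 Proof of Theorem 5

**Part (i).** Since $a_0=1$, the function $F$ is continuous. Let $m=\lceil2n/z\rceil$, choose $t_l$ with $F(t_l)=l/m$ for $1\le l<m$, and let $\mathcal G$ consist of the indicators $\mathbf 1_{(-\infty,t_l]}$. Then $|\mathcal G|<2n/z$, and by monotonicity,

$$W_n\le\max_{g\in\mathcal G}|S_n(g)-\mathbb ES_n(g)|+z/2.$$

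For $g\in\mathcal G$, the function $g_1$ of the previous proof is bounded by $1$ and is $f_*$-Lipschitz. So (7) holds for $i>j$ with an extra factor $f_*$. By (12), $|P_jg(X_j)|\le1\le4f_*(2\wedge\eta_j)$. Thus $|D_j(g)|\le4f_*\xi_j$, and the claim follows from (11) and Lemma 7 with $x=z/2$ and $p=q\beta$.

**Part (ii).** In Lemma 7, $\mathbb E\xi_j^p$ can be replaced by $\mathbb E(\xi_j\wedge x)^p$. Indeed, $R\ge x/2$ implies $\sum_j(Z_j\wedge x)\ge x/2$, and the argument for (6) applies to this sum, whose mean is also at most $x/16$.

Use this version in Part (i) with $p=s+1$, where $s=q\beta$. Put $Y=8f_*K\eta_0^{1/\beta}$ and $\psi(u)=u\wedge u^p$. By (10) and the relations $h_j\le G$ and $\sum_jh_j=nG$, the polynomial term becomes

$$(6p)^p\sum_{j\le n}\mathbb E\Big(1\wedge\frac{8f_*\xi_j}z\Big)^p\le(6p)^p\,n\,\mathbb E\psi(Y/z).$$

The tail assumption gives $\mathbb P(Y>y)\lesssim y^{-s}\log^{-r_0}(e+y)$, uniformly in $y>0$. Also $\psi'(u)\le p(1\wedge u^s)$ for $u\ne1$. Hence, for $z\ge2$,

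$$\mathbb E\psi(Y/z)=\int_0^\infty\psi'(u)\,\mathbb P(Y>zu)\,du\lesssim z^{-s}\int_0^\infty\frac{1\wedge u^{-s}}{\log^{r_0}(e+zu)}\,du\lesssim\frac1{z^s\log^{r_0}z},$$

where the last step follows by splitting the integral at $u=z^{-1/2}$.

Finally, if $C_0\ge2$ is large enough and $C_0\sqrt{n\log n}\le z\le n$, the exponential term in Part (i) is at most $4n^{-s}\lesssim nz^{-s}\log^{-r_0}z$. ∎
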